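# Reconstruction of Log-Concave Signals from Online Compressive Measurements: Principal Components Are Optimal up to a Factor of Seven

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to universal factors in the sensing resources, the least mean-squared error achievable by linear measurements of an arbitrary log-concave source. Each measurement may depend on the previous outcomes, and the decoder is unrestricted. No such scheme with $\ell$ measurements outperforms the first $7\ell$ principal components with a linear decoder. In noise, no such scheme outperforms the Gaussian water-filling kernel with $14$ times as many rows and $75$ times the power. Neither comparison loses a factor in the error, and the constants do not depend on the dimension or the covariance. For a mixture of $K$ log-concave classes of any rank, $O(\ell+\log K)$ random measurements therefore come within any fixed factor $1+\varepsilon$ of the error floor of the best online design with $\ell$ measurements.

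## I. Introduction

A sensing system can tailor its kernel to the source, choose each measurement after seeing the earlier ones, and decode nonlinearly. For a Gaussian source the last two options bring nothing, and the best noiseless kernel measures the leading principal components [2]. For sparse sources nonlinear decoding brings unbounded savings, and adaptivity brings further ones [3]. It is natural to ask which sources fall on which side.

Renna, Calderbank, Carin and Rodrigues [1] studied kernel design for Gaussian mixtures. They located, within one measurement, the point at which the minimum mean-squared error (MMSE) ceases to have a floor in the low-noise regime. They also gave the optimal kernel and its floor for a single Gaussian class. They left open the effect of *online* designs, and observed that classes learned from images have full rank. A full-rank class has an error floor under every compressive kernel. The question then becomes how far design, adaptivity and nonlinear decoding can lower that floor.

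We answer this question for all *log-concave* classes. These include Gaussian laws, uniform laws on convex sets, and every prior proportional to $e^{-R(x)}$ with $R$ convex, such as Laplace, total-variation and nuclear-norm priors. Their MMSE has no closed form in general, and their posterior covariance depends on the data, which gives an online design something to exploit.

Design algorithms exist for Laplace priors [4], Gaussian mixtures [5] and diffusion priors [6]. Converse results are more limited. Wu and Verdú [7] find phase transitions for memoryless sources. Gribonval, Cevher and Davies [8] show that i.i.d. Laplace signals are poorly recovered by sparse decoders from Gaussian kernels. Arias-Castro, Candès and Davenport [9] limit the value of adaptivity for sparse signals under a power constraint. Wu [10] solves the analogous linear compression problem for Bernoulli sources over the binary field.

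For a white log-concave source in $\mathbb R^n$ and a fixed kernel with at most $n/2$ rows, the slicing theorem of Klartag and Lehec [11], which builds on Guan [12], implies that some small universal fraction of the variance remains unexplained. That bound still allows a few measurements to explain most of the variance. We show that they explain at most a fraction $7\ell/n$.

The contributions are:

- A lower bound on the error floor of every online design, which matches principal component analysis (PCA) up to a factor $7$ in the number of measurements;
- A dimension-free comparison of the true posterior covariance with the one a Gaussian source would have;
- A bound on the advantage of online designs over random kernels for mixtures;
- A characterization of the optimal error at every noise level through the Gaussian water-filling formula.

To our knowledge, no previous bound of this kind covers general log-concave sources, even for fixed kernels.

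The proof views an online design as a controlled version of Eldan's stochastic localization [13] and follows spectral functions of the posterior covariance, as in [11], [12]. It needs a bound on third moments. We use the moment-map method of Klartag [14], Chen and Klartag [15] and Letwin [16]. The case $G=0$ of Lemma 2 below comes from their work, and we give the argument in full. We retain a curvature term in that argument and observe that the resulting bound is exactly the drift of $\operatorname{tr}(GA)$, times $8$. Here $G$ is the precision supplied by the measurements and $A$ is the posterior covariance. Since $\operatorname{tr}(GA)\le\ell$, each measurement has a bounded non-Gaussian effect, however accurate it is.

Section II defines the model. Section III treats one class and Section IV treats mixtures. Section V accounts for noise and power, Section VI gives examples, and Section VII concludes. The lemmas and the main proofs are in the appendices.

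We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $\preceq$ for the semidefinite order, and $u_+=\max\{u,0\}$. Logarithms are natural.

## II. System model

A source $x\in\mathbb R^n$ is observed through

$$y_j=a_j^\top x+\sigma w_j,\qquad j=1,\dots,\ell, \tag{1}$$

where $\ell\ge1$, $\sigma\ge0$, and the $w_j$ are i.i.d. standard Gaussian and independent of $x$. In an *online design*, $a_j$ is a Borel function of $y_1,\dots,y_{j-1}$ and an independent random seed. The kernel $\Phi$ has rows $a_j^\top$ and satisfies $\operatorname{tr}(\Phi\Phi^\top)\le P<\infty$ for every outcome.

A decoder $\hat x$ is any square-integrable function of $y$ and the seed. Its error matrix is

$$E=\mathbb E\,(x-\hat x)(x-\hat x)^\top .$$

Let $\mathrm{MMSE}^{\sf on}(\ell,\rho)$ be the infimum of $\operatorname{tr}E$ over designs and decoders, where $\rho=P/\sigma^2$. The value $\rho=\infty$ stands for $\sigma=0$.

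The source is *log-concave* if it has a log-concave density on its affine hull. Its covariance $\Sigma$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. For a single class we may and do assume $\Sigma\succ0$: restricting to the affine hull loses no information and does not increase the power. Define

$$\mathcal F(r)=\sum_{i>r}\lambda_i,\qquad W(r,\rho)=\min_{\gamma}\sum_{i=1}^n\frac{\lambda_i}{1+\lambda_i\gamma_i}, \tag{2}$$

where $\gamma_i\ge0$, $\sum_i\gamma_i\le\rho$, and $\gamma_i=0$ for $i>r$. Put $W(r,\infty)=\mathcal F(r)$. When $r=n$, the minimizer is $\gamma_i=(1/\theta-1/\lambda_i)_+$ for a *water level* $\theta>0$.

For a Gaussian source, $W(\ell,\rho)$ is the MMSE of the optimal kernel and $\mathcal F(\ell)$ is its floor [1, Theorems 4 and 5]. The error of the Wiener filter depends only on second moments, so every source satisfies

$$\mathrm{MMSE}^{\sf on}(\ell,\rho)\le W(\ell,\rho). \tag{3}$$

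## III. Log-concave sources

**Theorem 1.** *Let $x$ be log-concave. For every online design with $\ell$ measurements, every $\sigma\ge0$ and every decoder,*

$$\operatorname{tr}(\Sigma^{-1}E)\ge n-7\ell. \tag{4}$$

*Consequently $\operatorname{tr}E\ge\mathcal F(7\ell)$, and*

$$\sum_{i>7\ell}\lambda_i\ \le\ \mathrm{MMSE}^{\sf on}(\ell,\infty)\ \le\ \sum_{i>\ell}\lambda_i. \tag{5}$$

*Proof.* Inequality (4) is proved in Appendix B. The best decoder is the conditional mean, for which $0\preceq E\preceq\Sigma$. Then $N=I-\Sigma^{-1/2}E\Sigma^{-1/2}$ satisfies $0\preceq N\preceq I$ and $\operatorname{tr}N\le7\ell$. Hence

$$\operatorname{tr}\Sigma-\operatorname{tr}E=\operatorname{tr}(\Sigma N)\le\sum_{i\le7\ell}\lambda_i .$$

The upper bound in (5) is (3). ∎

The next result describes the posterior under any given design.

**Theorem 2.** *Let $x$ be log-concave and $\sigma>0$. For an online design with $\ell$ measurements, let $A$ be the posterior covariance and let $A^{\sf G}=(\Sigma^{-1}+\Phi^\top\Phi/\sigma^2)^{-1}$. The eigenvalues $\nu_1\le\dots\le\nu_n$ of $(A^{\sf G})^{-1}A$ satisfy*

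$$\mathbb E\sum_{i=1}^n(\nu_i-1-\log\nu_i)\le4\ell. \tag{6}$$

*Moreover, for every integer $k\ge0$ and every $\rho\le\infty$,*

$$\mathrm{MMSE}^{\sf on}(\ell,\rho)\ge e^{-1-4\ell/(k+1)}\,\mathcal F(\ell+k). \tag{7}$$

*Proof.* See Appendix B. ∎

These theorems have three consequences.

- For every target error, the least number of noiseless measurements is determined by the covariance spectrum to within a factor $7$.
- The factor $7$ can be traded for a constant in the error. By (7), PCA with $\ell+\lfloor\varepsilon\ell\rfloor$ components is within a factor $e^{1+4/\varepsilon}$ of every online scheme with $\ell$ measurements.
- The sum in (6) is twice the relative entropy of $\mathcal N(0,A)$ with respect to $\mathcal N(0,A^{\sf G})$. In this sense the Gaussian covariance formula is accurate to two nats per measurement on average, in every dimension.

## IV. Mixture sources

Now let $x$ belong to class $k$ with probability $p_k>0$, for $k=1,\dots,K$. Each class is log-concave, with arbitrary mean and covariance. Let $\mathcal F_k$ and $W_k$ be the quantities (2) for class $k$.

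### A. Necessary condition

**Theorem 3.** *For every mixture of log-concave classes and every $\rho\le\infty$,*

$$\mathrm{MMSE}^{\sf on}(\ell,\rho)\ge\sum_kp_k\,\mathcal F_k(7\ell). \tag{8}$$

*Proof.* Condition on the class, as in [1]. The design and the decoder remain admissible for that class, so Theorem 1 applies. ∎

### B. Sufficient condition

A matching bound follows from a standard least-squares argument.

**Theorem 4.** *For each $\varepsilon>0$ there is a constant $C_\varepsilon$, independent of the source, with the following property. If $r\ge1$ and $\Phi$ has $m\ge C_\varepsilon(r+\log K)$ rows of i.i.d. centered Gaussian entries with fixed variance, then*

$$\limsup_{\sigma\to0}\ \mathbb E_\Phi\,\mathrm{MMSE}(\sigma^2,\Phi)\le(1+\varepsilon)\sum_kp_k\,\mathcal F_k(r). \tag{9}$$

*Proof.* We may take the entries to have unit variance. Let $\mathcal V_k$ be the affine space through the mean of class $k$ spanned by its first $\min\{r,n\}$ principal directions. Let $\hat x$ minimize $|y-\Phi v|$ over $v\in\bigcup_k\mathcal V_k$.

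Fix $x$, and let $v$ be a nearest point of this union. Each set $x-\mathcal V_k$ spans a subspace of dimension at most $r+1$. Let $\beta$ be the smallest singular value of the restrictions of $\Phi$ to these subspaces. Then

$$\beta\,|x-\hat x|\le|\Phi(x-\hat x)|\le|\Phi(x-v)|+2\sigma|w|.$$

The Gaussian estimates [17, Theorem II.13] and [18, Proposition 10.4], with a union bound, give

$$\Pr\{\beta\le\sqrt m-\sqrt{r+1}-u\}\le Ke^{-u^2/2},\qquad \Pr\Big\{\frac1\beta\ge\frac{e\sqrt m}{m-r}\,t\Big\}\le Kt^{-(m-r)}$$

for $u\ge0$, $t\ge1$ and $m\ge r+5$. Let $m/(r+\log K)\to\infty$. The first estimate shows that $(m^2\beta^{-4}-1)_+\to0$ in probability, and the second gives uniform integrability. Both are uniform in $x$ and the source. For $C_\varepsilon$ large enough, the Cauchy–Schwarz and Minkowski inequalities therefore give

$$\mathbb E\big[|x-\hat x|^2\mid x\big]\le\big(m(m+2)\,\mathbb E\beta^{-4}\big)^{1/2}(|x-v|+2\sigma)^2\le(1+\varepsilon)(|x-v|+2\sigma)^2.$$

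Finally, $\mathbb E|x-v|^2\le\sum_kp_k\mathcal F_k(r)$. ∎

### C. The value of online design

Take $r=7\ell$ in Theorem 4 and compare with Theorem 3. A random kernel with at least $C_\varepsilon(7\ell+\log K)$ rows, drawn without knowledge of the source, has an average floor of at most $(1+\varepsilon)\,\mathrm{MMSE}^{\sf on}(\ell,\infty)$.

For exactly low-rank classes, apply (7) with $k=0$ to each class. It shows that an online design still has a positive floor when $\ell$ is below the largest class rank.

## V. From the error floor to every noise level

**Theorem 5.** *For every log-concave source, every $\ell$ and every $0<\rho<\infty$,*

$$\mathrm{MMSE}^{\sf on}(\ell,\rho)\ge W(n,25\rho), \tag{10}$$

*and*

$$W(14\ell,75\rho)\ \le\ \mathrm{MMSE}^{\sf on}(\ell,\rho)\ \le\ W(\ell,\rho). \tag{11}$$

*Proof.* Inequality (10) is proved in Appendix C. In view of Theorem 1 and (3), it remains to show that, for $r\ge1$ and $q>0$,

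$$W(2r,3q)\le\max\{W(n,q),\mathcal F(r)\},$$

and to take $r=7\ell$ and $q=25\rho$.

Let $\gamma$ and $\theta$ be the allocation and water level of $W(n,q)$. If at most $2r$ modes are active, the claim is immediate. Otherwise, switch off the modes $i>2r$. This raises the error by

$$\sum_{i>2r}(\lambda_i-\theta)_+=\sum_{i>2r}\lambda_i\theta\gamma_i\le\lambda_{2r}\theta q.$$

Next add power $q/r$ to each of the first $2r$ modes, so that the total is at most $3q$. Each of these modes now has error $\theta'$, where $1/\theta'=1/\theta+q/r$. This lowers the error by $2r(\theta-\theta')=2q\theta\theta'$.

If $\theta'\ge\lambda_{2r}/2$, the final error is at most $W(n,q)$. If not, it equals $2r\theta'+\mathcal F(2r)\le r\lambda_{2r}+\mathcal F(2r)\le\mathcal F(r)$. ∎

When the number of rows is unrestricted, adaptivity and nonlinear decoding together thus save less than $14$ dB of power. Under the normalization $P=\ell$ of [1], the water-filling kernel with a budget of $75\ell$ measurements, followed by the Wiener filter, is at least as good as every online scheme with $\ell$ measurements, at every noise level. For mixtures, conditioning on the class gives the lower bound $\sum_kp_kW_k(14\ell,75\rho)$.

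## VI. Examples

### A. Priors from convex regularizers

Let $x$ be a $d\times d$ matrix with density proportional to $e^{-\|x\|_*}$, where $\|\cdot\|_*$ is the nuclear norm. By symmetry its covariance is a multiple of the identity. Hence every online scheme leaves at least a fraction $1-7\ell/d^2$ of the variance unexplained. The same holds, with $n$ in place of $d^2$, for the uniform law on any $\ell_p$ ball in $\mathbb R^n$ with $p\ge1$.

### B. Limits to improvement

Let $x$ have i.i.d. exponential coordinates of mean one, so that $\Sigma=I$. In a block of $b$ coordinates, measure the $b-1$ consecutive differences without noise. Only the block minimum remains unknown, and its posterior is exponential with rate $b$. The error in the block is $b\cdot b^{-2}=1/b$.

- With $b=2$ and $n\ge2\ell$, the total error is $n-3\ell/2$. So the constant $7$ in (4) cannot be reduced below $3/2$.
- With $b=n$, the error is $1/n$, whereas $\mathcal F(n-1)=1$. So no dimension-free comparison with PCA holds at an equal number of measurements.

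Log-concavity cannot be dropped. The uniform mixture of standard Gaussian laws on the $n$ coordinate axes is white, yet two random measurements remove its error floor [1, Theorem 3].

## VII. Conclusion

For every log-concave source, the Gaussian water-filling design with a linear decoder is optimal among all online schemes, up to universal factors in rows and power. Larger savings require a failure of log-concavity, such as the mixture structure studied in [1]. For mixtures, random kernels nearly attain the best online floor with $O(\ell+\log K)$ rows. We have not determined the optimal constants. The one in Theorem 1 lies between $3/2$ and $7$.

## Appendix A. Useful lemmas

Call a source *regular* if its density is $e^{-V}\mathbf 1_\Omega$, where $\Omega$ is a bounded open convex set and $V$ is smooth and convex on $\mathbb R^n$. Regularity is preserved by invertible affine maps and by multiplication by Gaussian likelihoods.

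**Lemma 1.** *It suffices to prove (4), (6), (7) and (10) for regular sources, designs without a seed, and $\sigma>0$.*

*Proof.* The seed is removed by conditioning on it. For (4), (7) and (10) it suffices to consider bounded decoders, since these are dense in $L^2$.

Given a log-concave density $f$, convolve it with $\mathcal N(0,I/j)$, restrict to the open ball of radius $j$, and normalize. The resulting densities $f_j$ are regular, and $\int(1+|x|^2)|f_j-f|\to0$. For a fixed design and bounded decoder, $E$ is the integral against the prior of a fixed function of at most quadratic growth. Hence $E$ and $\Sigma$ converge, and (4), (7) and (10) pass to the limit.

When $\sigma>0$ the likelihood is bounded and positive. The density of $y$ and the matrices $A$ and $A^{\sf G}$ then converge for each $y$. So (6) passes to the limit by Fatou's lemma.

It remains to obtain (4) and (7) for a regular density $f$ and $\sigma=0$. We may assume $\ell<n$. By Gram–Schmidt we may also assume that the rows are orthonormal, replacing any redundant row by a new direction. Let $\Phi_y$ be the kernel chosen when the outputs are $y$, and let the rows of $\Psi_y$ complete it measurably to an orthonormal basis. The map

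$$\xi(y,u)=\Phi_y^\top y+\Psi_y^\top u$$

is a bijection of $\mathbb R^n$. It preserves Lebesgue measure, by Fubini's theorem applied one row at a time.

Run the same design and decoder with noise $\sigma>0$, and put $u=\Psi_yx$. Then $x=\xi(y,u)-\sigma\Phi_y^\top w$, and $(y,u,w)$ has density

$$f\big(\xi(y,u)-\sigma\Phi_y^\top w\big)\,(2\pi)^{-\ell/2}e^{-|w|^2/2}.$$

Since $f$ is continuous almost everywhere, this converges almost everywhere to the noiseless density as $\sigma\to0$. It converges in $L^1$ by Scheffé's lemma. Both $x$ and $\hat x$ are bounded, so the error matrices converge. ∎

**Lemma 2.** *Let $x$ be regular, with mean $m$, covariance $A$, and $\nabla^2V\succeq G\succeq0$ for a constant matrix $G$. For $b\in\mathbb R^n$ let*

$$T=\mathbb E\big[\,b^\top(x-m)\,(x-m)(x-m)^\top\big].$$

*Then*

$$\|A^{-1/2}TA^{-1/2}\|_F^2\le8\,b^\top(A-AGA)\,b. \tag{12}$$

*Proof.* Take $m=0$. We use the following published facts about a centered regular source. There is a smooth convex $\psi$ on $\mathbb R^n$, with $\int e^{-\psi}=1$, such that $\nabla\psi$ is a diffeomorphism onto $\Omega$ carrying $e^{-\psi}$ to the law of $x$ [19]. Its Hessian $H=\nabla^2\psi\succ0$ satisfies $\operatorname{tr}H\le2\sup_{\Omega}|x|^2$ [14].

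Write $\langle u\rangle=\int ue^{-\psi}$, and denote derivatives of $\psi$ by subscripts. If $u$ is smooth and bounded and $\langle|\partial_ku|\rangle<\infty$, then $\langle\partial_ku\rangle=\langle u\psi_k\rangle$. In particular $\langle H\rangle=A$. Steps 1–3 follow [14]–[16].

*Step 1: a differential identity.* The change of variables formula reads $\log\det H=-\psi+V(\nabla\psi)$. Define

$$Lu=\operatorname{tr}(H^{-1}\nabla^2u)-\nabla V(\nabla\psi)\cdot\nabla u.$$

Differentiating the formula once shows that $Lu=e^{\psi}\operatorname{div}(e^{-\psi}H^{-1}\nabla u)$. Differentiating it twice gives

$$LH=-H+H\,\nabla^2V(\nabla\psi)\,H+Q,\qquad Q_{ij}=\operatorname{tr}(H^{-1}\partial_iH\,H^{-1}\partial_jH). \tag{13}$$

The matrix $Q$ is positive semidefinite.

*Step 2: integration.* We claim that

$$\langle Lu\rangle=0\quad\text{if $u$ is smooth and bounded and $Lu$ is bounded below.} \tag{14}$$

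The sublevel sets of $\psi$ are compact, and $L\psi=n-\nabla V(\nabla\psi)\cdot\nabla\psi$ is bounded. Put $\omega=\nabla\psi^\top H^{-1}\nabla\psi$. Choose a bounded smooth nonincreasing $\zeta$ that vanishes on $[3,\infty)$ and has $\zeta'\le-1$ on $[1,2]$. Integration by parts gives

$$\langle\omega\,\mathbf 1_{\{j\le\psi\le2j\}}\rangle\le-\langle\zeta'(\psi/j)\,\omega\rangle=j\langle\zeta(\psi/j)L\psi\rangle=O(j).$$

Let $\chi_j=\eta(\psi/j)$, where $\eta$ is smooth and nonincreasing, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Then

$$L\chi_j=j^{-1}\eta'(\psi/j)L\psi+j^{-2}\eta''(\psi/j)\,\omega,$$

so $\langle|L\chi_j|\rangle=O(1/j)$. Hence $\langle\chi_jLu\rangle=\langle uL\chi_j\rangle\to0$. Monotone convergence proves (14), including the integrability of $Lu$.

*Step 3: the second moment of $H$.* Let $\Gamma=\sum_{i,j}\nabla H_{ij}^\top H^{-1}\nabla H_{ij}$. By (13) and the convexity of $V$,

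$$\tfrac12L\operatorname{tr}H^2\ge-\operatorname{tr}H^2+\operatorname{tr}(HQ)+\Gamma .$$

At a given point, choose orthonormal coordinates in which $H=\operatorname{diag}(h_i)$. The symmetry of $\psi_{ijk}$ gives

$$\operatorname{tr}(HQ)=\sum_{i,j,k}\psi_{ijk}^2\,\frac{h_i^2+h_j^2+h_k^2}{3h_ih_jh_k}\ \ge\ \sum_{i,j,k}\psi_{ijk}^2\,\frac{h_ih_j+h_jh_k+h_kh_i}{3h_ih_jh_k}=\Gamma .$$

Thus (14) yields $2\langle\Gamma\rangle\le\langle\operatorname{tr}H^2\rangle$. Since $H$ is bounded, the third derivatives of $\psi$ are square-integrable.

The Brascamp–Lieb inequality [20] states that $\langle u^2\rangle-\langle u\rangle^2\le\langle\nabla u^\top H^{-1}\nabla u\rangle$. Summing it over the entries of $H$ gives $\langle\operatorname{tr}H^2\rangle-\operatorname{tr}A^2\le\langle\Gamma\rangle$. Therefore every centered regular source satisfies

$$\langle\operatorname{tr}H^2\rangle\le2\operatorname{tr}A^2. \tag{15}$$

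*Step 4: third moments.* Replacing $(x,b,G)$ by $(A^{-1/2}x,\ A^{1/2}b,\ A^{1/2}GA^{1/2})$, we may now assume $A=I$.

For $B\succ0$, the source $B^{1/2}x$ has potential $\psi(B^{1/2}\,\cdot)-\frac12\log\det B$. Applying (15) to it gives $\langle\operatorname{tr}(BHBH)\rangle\le2\operatorname{tr}B^2$, and this extends to $B\succeq0$ by continuity. For a symmetric matrix $M$, put $B=(M^2)^{1/2}$. Computing in an eigenbasis of $M$ shows that $\operatorname{tr}(MHMH)\le\operatorname{tr}(BHBH)$. Hence

$$\big\langle\|H^{1/2}MH^{1/2}\|_F^2\big\rangle\le2\|M\|_F^2. \tag{16}$$

Next apply (14) to $u=b^\top Hb$, and write $\partial_b=b\cdot\nabla$. By (13), Jensen's inequality and $\langle H\rangle=I$,

$$\big\langle\|H^{-1/2}(\partial_bH)H^{-1/2}\|_F^2\big\rangle=\langle b^\top Qb\rangle\le|b|^2-\langle(Hb)^\top G\,Hb\rangle\le b^\top(I-G)b. \tag{17}$$

Two integrations by parts give

$$\langle\psi_i\psi_j\psi_k\rangle=\langle\psi_{ik}\psi_j+\psi_i\psi_{jk}\rangle=2\langle\psi_{ijk}\rangle,$$

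so $T=2\langle\partial_bH\rangle$. By (16), (17) and the Cauchy–Schwarz inequality,

$$\big(\operatorname{tr}(MT)\big)^2\le8\,\|M\|_F^2\ b^\top(I-G)b.$$

Taking the supremum over symmetric $M$ with $\|M\|_F=1$ proves (12). ∎

Now fix a regular source with density $f$, a design without a seed, and $\sigma>0$. We reveal each measurement gradually. For $t\in(j-1,j]$ put $b_t=a_j/\sigma$, and let

$$dY_t=b_t^\top x\,dt+d\mathsf B_t,$$

where $\mathsf B$ is a Brownian motion independent of $x$. The variables $y_j=\sigma(Y_j-Y_{j-1})$ follow the model (1). Given the observations up to time $t$, the posterior density is

$$\pi_t(x)\propto f(x)\exp\big(c_t^\top x-\tfrac12x^\top G_tx\big),\qquad c_t=\int_0^tb_s\,dY_s,\quad G_t=\int_0^tb_sb_s^\top ds.$$

At $t=\ell$ it equals the posterior given $y$, and $G_\ell=\Phi^\top\Phi/\sigma^2$.

Let $m_t$, $A_t$ and $T_t$ be the quantities of Lemma 2 for $\pi_t$ and $b_t$. The filtering equation [21, Chapter 8] is $d\pi_t(x)=b_t^\top(x-m_t)\pi_t(x)\,d\tilde{\mathsf B}_t$, where $\tilde{\mathsf B}$ is the innovation Brownian motion. Itô's formula then gives, as in [13],

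$$dA_t=T_t\,d\tilde{\mathsf B}_t-A_tb_tb_t^\top A_t\,dt,\qquad A_0=\Sigma. \tag{18}$$

We omit the index $t$ and put $\delta=b^\top(A-AGA)b$.

**Lemma 3.** *The following hold, and the processes in (ii) and (iii) have bounded drift and diffusion coefficients.*

*(i) $A^{1/2}GA^{1/2}\preceq I$ and $\operatorname{tr}(GA)\le\ell$.*

*(ii) The drift of $\operatorname{tr}(GA)$ is $\delta$, and the drift of $\operatorname{tr}A$ is $-|Ab|^2$.*

*(iii) If $g$ is smooth on $(0,\infty)$ and $z\mapsto g'(1/z)$ is $\kappa$-Lipschitz, then the drift of $\operatorname{tr}g(A)$ is at least $-b^\top A^2g'(A)b-4\kappa\delta$.*

*Proof.* Lemma 2 applies to $\pi_t$ with the matrix $G_t$. The right side of (12) is therefore nonnegative for every vector, so $AGA\preceq A$. Since $G$ has rank at most $\ell$, this gives (i). Part (ii) follows from (18) and $dG=bb^\top dt$.

For (iii), work in an eigenbasis of $A$, with eigenvalues $\mu_i>0$. By Itô's formula and the formula for the second derivative of a trace function, the drift is

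$$-b^\top A^2g'(A)b+\frac12\sum_{i,j}\frac{g'(\mu_i)-g'(\mu_j)}{\mu_i-\mu_j}\,T_{ij}^2,$$

where the quotient means $g''(\mu_i)$ if $\mu_i=\mu_j$. Each quotient has absolute value at most $\kappa/(\mu_i\mu_j)$. By (12), the second term has absolute value at most $4\kappa\delta$.

Finally, $A$, $G$, $b$ and $Ag'(A)$ are bounded, and so is $A^{-1/2}TA^{-1/2}$ by (12). Hence all the coefficients are bounded, including the diffusion coefficient $\operatorname{tr}(g'(A)T)$. ∎

## Appendix B. Proof of Theorems 1 and 2

We work in the setting of Lemma 3, as Lemma 1 allows. Statements (4) and (6) are invariant under whitening, so for these we take $\Sigma=I$. Fix $s\ge1$, put $R=(I/s+G)^{-1}$, and consider

$$Z_t=\log\det A+\log\det(I+sG)-\frac1s\operatorname{tr}A+3\operatorname{tr}(GA).$$

By Lemma 3(iii) with $g=\log$ and $\kappa=1$, the first term has drift at least $-b^\top Ab-4\delta$. The second term has derivative $b^\top Rb$. Hence the drift of $Z$ is at least

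$$-b^\top Ab-\delta+b^\top Rb+\frac{|Ab|^2}{s}=b^\top Rb-2b^\top Ab+b^\top AR^{-1}Ab=\big|R^{1/2}b-R^{-1/2}Ab\big|^2\ge0 .$$

Therefore $\mathbb EZ_\ell\ge Z_0=-n/s$.

From now on all matrices are evaluated at $t=\ell$. Put $S=n-\mathbb E\operatorname{tr}A$ and $d=\mathbb E\operatorname{tr}(GA)\le\ell$. The left side of (6) is

$$D=d-S-\mathbb E\log\det\big((I+G)A\big)\ \ge\ 0 .$$

Since $G$ has rank at most $\ell$, we have $\log\det(I+sG)\le\log\det(I+G)+\ell\log s$. The inequality $\mathbb EZ_\ell\ge-n/s$ thus gives

$$0\le(d-S-D)+\ell\log s+S/s+3d,$$

and so

$$D+\Big(1-\frac1s\Big)S\le(4+\log s)\,\ell. \tag{19}$$

The choice $s=1$ proves (6). The choice $s=7$ gives $S\le\frac76(4+\log7)\,\ell<7\ell$. Every decoder has $E\succeq\mathbb EA$, so (4) follows.

To prove (7), return to a general $\Sigma$. We may assume $\ell+k<n$. Put $z=\min\{1,\nu_{k+1}\}$. The function $\nu-1-\log\nu$ is nonnegative and decreases on $(0,1]$, so (6) gives

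$$(k+1)\,\mathbb E(z-1-\log z)\le4\ell .$$

By Jensen's inequality, $\mathbb Ez\ge e^{\mathbb E\log z}\ge e^{-1-4\ell/(k+1)}$.

We have $v^\top Av\ge z\,v^\top A^{\sf G}v$ on a subspace of codimension at most $k$. Also, $\Sigma-A^{\sf G}$ has rank at most $\ell$. Hence $v^\top Av\ge z\,v^\top\Sigma v$ on a subspace of codimension at most $\ell+k$. By the Courant–Fischer theorem, the $i$th largest eigenvalue of $A$ is at least $z\lambda_{i+\ell+k}$ for $i\le n-\ell-k$. So $\operatorname{tr}A\ge z\,\mathcal F(\ell+k)$, and taking expectations proves (7). ∎

## Appendix C. Proof of the power bound in Theorem 5

We again work in the setting of Lemma 3. Let $\theta$ be the water level of $W(n,25\rho)$, and define

$$g(\mu)=\begin{cases}\mu,&\mu\le\theta,\\ 2\theta-\theta^2/\mu,&\mu>\theta.\end{cases}$$

Since $g(\lambda)=\min\{\lambda,\theta\}+\theta^2(1/\theta-1/\lambda)_+$, we have

$$W(n,25\rho)=\operatorname{tr}g(\Sigma)-25\theta^2\rho. \tag{20}$$

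The function $h(z)=g'(1/z)=\min\{1,\theta^2z^2\}$ is $2\theta$-Lipschitz, and $\mu^2g'(\mu)\le\theta^2$. Both bounds persist if $h(z)$ is smoothed by averaging $h(\tau z)$ against a smooth probability density on $\tau\in[1-\varepsilon,1]$. Apply Lemma 3(ii) and (iii) to the smoothed $g$, integrate, and let $\varepsilon\to0$. Because $\int_0^\ell|b_t|^2dt=\operatorname{tr}G_\ell\le\rho$, we obtain at $t=\ell$

$$\mathbb E\big[\operatorname{tr}g(A)+8\theta\operatorname{tr}(GA)\big]\ge\operatorname{tr}g(\Sigma)-\theta^2\rho. \tag{21}$$

Work in an eigenbasis of $A$, with eigenvalues $\mu_i$. Lemma 3(i) gives $0\le\mu_iG_{ii}\le1$, and therefore

$$\mu_iG_{ii}\le3\theta G_{ii}+(1-3\theta/\mu_i)_+ .$$

Moreover, every $\mu>0$ satisfies

$$g(\mu)+8\theta\,(1-3\theta/\mu)_+\le\mu .$$

For $\mu\le3\theta$ this is the inequality $g(\mu)\le\mu$. For $\mu>3\theta$ it is equivalent to $(\mu-5\theta)^2\ge0$. Summing over $i$ gives

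$$\operatorname{tr}g(A)+8\theta\operatorname{tr}(GA)\le\operatorname{tr}A+24\theta^2\rho .$$

Together with (21) and (20), this yields

$$\operatorname{tr}E\ge\mathbb E\operatorname{tr}A\ge\operatorname{tr}g(\Sigma)-25\theta^2\rho=W(n,25\rho).\qquad∎$$
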